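\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{One Partisan Suffices: \\ A Short Proof that the Friedkin-Johnsen Median \\ is Hard to Maximize with $k$ Stooges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-party election, the median opinion tells us who wins. Suppose that opinions follow the Friedkin-Johnsen (FJ) dynamics, and that a manipulator may change how strongly $k$ agents, the stooges, resist their neighbors. How well can the stooges be chosen in polynomial time? Ristache, Spaeh, and Tsourakakis showed that the largest attainable median cannot be approximated within any multiplicative factor unless $\mathsf{P}=\mathsf{NP}$. Their proof analyzes absorbing random walks on a directed, disconnected network.

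We give a simpler proof. We subdivide the edges of a vertex cover instance and add one agent, and both directions of the reduction follow from one remark about the update rule. The proof also shows more: the theorem, and its extension to every fixed quantile $0<q<1$, hold on connected, undirected, unweighted networks in which a single agent has a nonzero innate opinion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Voters form their views by talking to one another, so an outsider may be able to affect an election without changing anyone's private convictions. Picture a campaign that knows the social network and can make a few chosen voters more stubborn or more open to persuasion. Their expressed opinions change, then those of their friends, and perhaps in the end that of the median voter. Ristache, Spaeh, and Tsourakakis~\cite{RST25} formalized this scenario in the Friedkin-Johnsen (FJ) model. They call the chosen voters {\it stooges}, after the confederates in Asch's experiments~\cite{Asc55}.

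\begin{tcolorbox}
\begin{problem}[\textsc{Informal Statement - Raising the Median with Stooges}]
\label{prob:informal}
Opinions in a network evolve under the FJ model. Which $k$ agents should become stooges if the median opinion at equilibrium is to be as large as possible?
\end{problem}
\end{tcolorbox}

\noindent
Their main theorem says that, unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm for this problem has any multiplicative guarantee. This paper contributes the following.

$\bullet$
We reprove the theorem with a reduction from vertex cover in which each direction takes a few lines. It uses no random walks, no argument that the stooges may be assumed to be of a particular kind, and no tie-breaking rule for the median.

$\bullet$
Our hard networks are connected, undirected, unweighted, and bipartite. All initial resistances are $\frac12$ or $1$, and only one agent has a nonzero innate opinion. The model in~\cite{RST25} is introduced for undirected graphs, but the reduction given there produces directed graphs with isolated nodes.

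$\bullet$
We obtain the same conclusion, on the same class of networks, for every fixed quantile $0<q<1$.

\section{Related work}
\label{sec:rel}

\paragraph{The Friedkin-Johnsen model.}
We use the model of Friedkin and Johnsen~\cite{FJ90} with individual resistances, as in~\cite{AKPT18,RST25}. The agents are the nodes of a graph $G=(V,E)$ with row-stochastic normalized adjacency matrix $W$. If $G$ is unweighted, then $W_{uv}=1/\deg(u)$ for each neighbor $v\in N(u)$. Agent $u$ has an \emph{innate opinion} $s_u\in[0,1]$ and a \emph{resistance} $\alpha_u\in[0,1]$. Expressed opinions start at $x(0)=s$ and follow the rule
\begin{equation}
\label{eq:dynamics}
\boxed{\textstyle x_u(t+1)=\alpha_u s_u+(1-\alpha_u)\sum_{v\in N(u)}W_{uv}\,x_v(t).}
\end{equation}
It is standard that if $G$ is undirected and connected and at least one resistance is positive, then $x(t)$ converges to the unique fixed point of Equation~\eqref{eq:dynamics}; see~\cite{PT17} or~\cite[Fact~2.1]{CL21}. This fixed point is the \emph{equilibrium} $x^\star=x^\star(\alpha,W,s)$. It lies in $[0,1]^V$, since every update is a convex combination.

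\paragraph{Hardness of optimizing opinions.}
Gionis, Terzi, and Tsaparas~\cite{GTT13} proved that it is NP-hard to maximize the sum of opinions by fixing $k$ expressed opinions. Abebe et al.~\cite{AKPT18} proved the same for changing $k$ resistances. Both reduce from vertex cover, and the pieces of our network also appear in this literature. Bindel, Kleinberg, and Oren~\cite{BKO15} use one agent for each vertex and each edge in a problem about adding links. Chan and Lee~\cite[Section~3.1]{CL21}, who study the sum of opinions, attach a single agent of innate opinion $1$ to all vertices and give every other agent innate opinion $0$. A similar extra agent is used for polarization in~\cite{RST24}.

\paragraph{Hardness of swaying a majority.}
In the independent cascade model, Wilder and Vorobeychik~\cite{WV18} showed that a winning threshold turns a hard coverage problem into a gap between zero and a positive value, which excludes every approximation factor. Recently, Biondi et al.~\cite{BBPC26} proved that it is NP-hard to move the FJ median across a threshold by adding arcs to a directed network. Their intervention is different, but they too reduce from vertex cover, pad to an odd number of agents, and count the agents with positive opinion.

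The closest work is~\cite{RST25}, which contains the only earlier proof of the theorem that we know of. We keep its plan: fully resistant agents act as gates, stooges open gates so as to solve a covering problem, and padding places the median at the right rank. Our contribution is a smaller gadget and a shorter analysis.

\section{Proposed reduction}
\label{sec:proposed}

We begin with the formal problem of~\cite{RST25}, where the change in resistances is measured in an $\ell_p$ norm.

\begin{tcolorbox}
\begin{problem}[\textsc{Median Maximization}]
\label{prob:max-median}
The input is an FJ network $(\alpha,W,s)$ and a budget $k$. Call $\alpha'\in[0,1]^V$ \emph{feasible} if $\|\alpha'-\alpha\|_p\le k$. Find a feasible $\alpha'$ for which $\mathrm{Median}(x^\star(\alpha',W,s))$ is largest.
\end{problem}
\end{tcolorbox}

The theorem concerns $p=0$. In this case an agent $u$ is a \emph{stooge} if $\alpha'_u\ne\alpha_u$, and $\alpha'$ is feasible if there are at most $k$ stooges. An algorithm approximates the problem within a factor $\rho$ if it always returns a feasible $\alpha'$ of value at least $\mathrm{OPT}/\rho$. We allow $\rho\ge1$ to be any finite function of the instance.

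\subsection{Hardness of Problem~\ref{prob:max-median}}

The next statement is~\cite[Theorem~1]{RST25}, strengthened by its last sentence.

\begin{theorem}
\label{thm:hardness}
For $p=0$, it is NP-hard to decide whether the optimum of Problem~\ref{prob:max-median} is positive, and no polynomial-time algorithm approximates the problem within any factor unless $\mathsf{P}=\mathsf{NP}$. This holds even on connected, undirected, unweighted, bipartite networks in which $\alpha\in\{\frac12,1\}^V$, one agent has innate opinion $1$, and all others have innate opinion $0$.
\end{theorem}

The proof is in the appendix. Changing only the padding gives the corresponding form of~\cite[Corollary~1]{RST25}. Here the $q$-quantile of $\nu$ numbers is the $\lceil q\nu\rceil$-th smallest of them.

\begin{corollary}
\label{cor:quantile}
Fix a real number $0<q<1$, and replace the median in Problem~\ref{prob:max-median} by the $q$-quantile. For $p=0$, no polynomial-time algorithm approximates the resulting problem within any factor unless $\mathsf{P}=\mathsf{NP}$, even on the networks of Theorem~\ref{thm:hardness}.
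\end{corollary}

\subsection{Comparison with the Original Proof}

The network in~\cite{RST25} encodes set cover with four families of nodes: the elements, a gate for each set, a private source of opinion $1$ behind each gate, and isolated nodes. Arcs lead from elements to gates to sources. The analysis represents opinions by absorbing random walks, argues that all stooges may be taken to be gates, and breaks a tie between the two middle opinions. Three observations let us do with less.

First, an agent with innate opinion $0$ has a positive opinion exactly when it is not fully resistant and some neighbor has a positive opinion. This can be read off the update rule, and it replaces the random walks.

Second, by the same rule, a closed gate blocks influence from every side. So the edges need no orientation, and one source can serve all gates. Unused gates can then act as the padding, which keeps the network connected and, with the single source, makes the number of agents odd.

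Third, the size of a majority equals an upper bound on the number of positive opinions that is valid for \emph{every} choice of stooges. So we never have to move a stooge or compare two equilibria.

\section{Conclusion}
\label{sec:concl}

A subdivided graph and one partisan agent are enough to make the choice of $k$ stooges inapproximable, for the median and for every fixed quantile $0<q<1$, unless $\mathsf{P}\ne\mathsf{NP}$ fails. The argument relies on gates that stay completely closed, and so it leaves two questions untouched. How well can the median be approximated when all initial resistances are $\frac12$, as in the experiments of~\cite{RST25}? How well can it be approximated for $p=1$, where any positive budget can open every gate slightly?

\clearpage
\appendix

\section{Hardness}

\textsc{Theorem~\ref{thm:hardness}.}
\emph{For $p=0$, it is NP-hard to decide whether the optimum of Problem~\ref{prob:max-median} is positive, and no polynomial-time algorithm approximates the problem within any factor unless $\mathsf{P}=\mathsf{NP}$. This holds even on connected, undirected, unweighted, bipartite networks in which $\alpha\in\{\frac12,1\}^V$, one agent has innate opinion $1$, and all others have innate opinion $0$.}

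\begin{proof}
Given a graph $H$ with $n$ vertices and $m\ge1$ edges, and an integer $k\le n$, it is NP-hard to decide whether some $k$ vertices cover all edges~\cite{Kar72}. We allow parallel edges.

The agents are the vertices of $H$, the edges of $H$, and a hub $h$. Join each vertex to its incident edges and to $h$ (Figure~\ref{fig:gadget}). The hub has innate opinion $1$ and everyone else has $0$. The vertices have resistance $1$ and everyone else has $\frac12$. The budget is $k$. This network has the stated form. Every feasible $\alpha'$ leaves some resistance unchanged, and so has an equilibrium $x^\star$.

Call an agent $u$ \emph{positive} if $x^\star_u>0$. For $u\ne h$, Equation~\eqref{eq:dynamics} says that $x^\star_u$ is $1-\alpha'_u$ times the average opinion of its neighbors. Hence
\begin{equation}
\label{eq:rule}
\boxed{\text{$u\ne h$ is positive}\iff\text{$\alpha'_u<1$ and $u$ has a positive neighbor.}}
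\end{equation}
We claim that \emph{$k$ vertices can cover $H$ if and only if some feasible $\alpha'$ makes at least $1+k+m$ agents positive.}

$(\Rightarrow)$ Lower the resistance of the $k$ covering vertices to $0$. The hub is positive, since $x^\star_h\ge\alpha_hs_h=\frac12$. By~\eqref{eq:rule}, so are the $k$ covering vertices, and then so are all $m$ edges.

$(\Leftarrow)$ By~\eqref{eq:rule}, every positive vertex is a stooge, so at most $k$ vertices are positive. To reach $1+k+m$, all $m$ edges must therefore be positive. By~\eqref{eq:rule}, each edge has a positive endpoint. Thus the vertices that are stooges cover $H$.

Finally, repeating an edge or adding an isolated vertex does not change the minimum size of a cover. Doing the first until $m+2k\ge n$, and then the second, we may assume that $n=m+2k$. There are then $2(k+m)+1$ agents, and the median is the $(1+k+m)$-th largest opinion. By the claim, the optimum is positive if $k$ vertices can cover $H$, and zero otherwise. An approximation within any factor returns a positive median in exactly the first case, and its stooges then exhibit a cover.
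\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  zero/.style={draw,circle,inner sep=0pt,minimum size=18pt},
  plus/.style={draw,circle,inner sep=0pt,minimum size=18pt,fill=black!20}]
  \node[plus] (h) at (3,1.4) {$h$};
  \node[zero] (a) at (0,0) {$a$};
  \node[plus,very thick] (b) at (2,0) {$b$};
  \node[zero] (c) at (4,0) {$c$};
  \node[zero] (z) at (6,0) {$z$};
  \node[plus] (ab) at (1,-1.4) {$ab$};
  \node[plus] (bc) at (3,-1.4) {$bc$};
  \draw (h)--(a) (h)--(b) (h)--(c) (h)--(z);
  \draw (a)--(ab) (ab)--(b) (b)--(bc) (bc)--(c);
  \node[anchor=west] at (7,1.4) {hub: $s=1$, $\alpha=\frac12$};
  \node[anchor=west] at (7,0) {vertices: $s=0$, $\alpha=1$};
  \node[anchor=west] at (7,-1.4) {edges: $s=0$, $\alpha=\frac12$};
\end{tikzpicture}
\caption{The network for the path $abc$ and $k=1$, padded with an isolated vertex $z$. Setting $\alpha'_b=0$ makes the four shaded agents positive, and the median rises from $0$ to $1/19$.}
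\label{fig:gadget}
\end{figure}

\noindent
\textsc{Corollary~\ref{cor:quantile}.}
\emph{Fix a real number $0<q<1$, and replace the median in Problem~\ref{prob:max-median} by the $q$-quantile. For $p=0$, no polynomial-time algorithm approximates the resulting problem within any factor unless $\mathsf{P}=\mathsf{NP}$, even on the networks of Theorem~\ref{thm:hardness}.}

\begin{proof}
We keep the network and the claim above, and pad $H$ differently. Among $\nu$ agents, the $q$-quantile is positive exactly when at least
\[
r(\nu)=\lfloor(1-q)\nu\rfloor+1
\]
agents are positive. Fix an integer constant $d$ with $\frac1d\le q\le1-\frac1d$, and repeat an edge of $H$ until $m\ge dn$. Then $(1-q)(1+n+m)<1+m$, so $r(1+n+m)\le1+k+m$. Now add isolated vertices one at a time. Each raises $r$ by $0$ or $1$, and after $d(k+m)$ additions we have $r\ge1+k+m$. So $r=1+k+m$ at some stage, possibly the initial one.

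Run the approximation algorithm at each of these polynomially many stages. Accept if, in some output, the vertices that are stooges cover $H$. (Trying all stages, much as~\cite{WV18} tries all thresholds, spares us from computing with $q$.) If we accept, we have found a cover of size at most $k$. Conversely, suppose such a cover exists, and consider a stage with $r=1+k+m$. The optimum there is positive by $(\Rightarrow)$, so the output has a positive $q$-quantile, and we accept by $(\Leftarrow)$. This decides vertex cover in polynomial time.
\end{proof}

Up to the choice of $d$, this argument uses only that $r(\nu)=(1-q)\nu+O(1)$ and $r(\nu+1)\le r(\nu)+1$. It therefore also covers the other usual ways of rounding the rank of a quantile.

\end{document}
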